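# Identification of nonlinear bi-directional causal effects with a single, possibly invalid, genetic variant

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument that acts on one trait is ordinarily used to learn the effect of that trait on another. Li, Duan and Li (2024) also recovered the reverse effect, in a linear model, by assuming heteroscedasticity. We ask whether the instrument can do this unaided. In our model two confounded traits act on each other through unknown continuous curves and have a unique equilibrium. One variant with three genotypes has unknown additive direct effects on both traits. The errors are additive, are independent of the variant, and have an unknown positive, strictly log-concave density. We determine the identified set exactly. Subject to a relevance condition, each curve is identified whenever the opposite curve is not linear plus periodic. It is never identified when the opposite curve is linear. One variant can therefore identify both curves without an exclusion restriction, a plurality rule, heteroscedasticity or completeness. Two genotypes do not always suffice. Log-concavity can be replaced by smoothness and tail conditions if the curves are analytic and the feedback is contractive, or by a nondegeneracy condition if the instrument ranges over an interval. For contractive feedback we give confidence sets that are valid in finite samples, and root-$n$ inference in smooth finite-dimensional specifications that meet our identification conditions.

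## 1 Introduction

### 1.1 Motivation

Many pairs of traits plausibly influence each other, and Mendelian randomization (MR) is a common way to study them under unmeasured confounding. The usual design needs two groups of genetic variants. One group acts directly on $X$ alone and reveals the effect of $X$ on $Y$. The other acts directly on $Y$ alone and reveals the reverse effect. Pleiotropy makes either group hard to certify.

Li, Duan and Li (2024) showed that one group can be enough. Their plurality-then-covariance-heterogeneity (PCH) method obtains one effect from a vote among the instruments. It obtains the other from the dependence of an error variance on the instruments. Some addition of this kind is unavoidable in their linear model. If the errors are independent of the instruments, one can add a multiple of one equation to the other, and so change the reverse effect without changing the observed law.

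That manipulation, however, relies on linearity. This raises a question: *when the errors are independent of the instrument, for which relationships does an instrument for one direction also identify the other?* Under the conditions below, it does so unless the forward effect is linear up to a periodic term. Moreover, the instrument need not be valid, and the three genotypes of one variant are enough.

### 1.2 Prior works

For linear models, invalid instruments have been handled by the plurality rule (Guo et al., 2018) and by heteroscedasticity (Lewbel, 2012; Tchetgen Tchetgen et al., 2021). Zou, Li and Lin (2026) extend the second approach to acyclic graphs. With feedback, Xie et al. (2024) search for valid sets of instruments. Mo and Zhao (2026) need no valid instrument, but assume linear effects and many variants with independent, non-Gaussian direct effects.

It is a classical idea that nonlinearity can aid identification when functional forms are known (Fisher, 1966; Brown, 1983). Gao and Wang (2023) give a recent single-equation treatment. Mooij et al. (2011) study nonlinear feedback without confounding. For confounded nonparametric systems, the closest results are those of Matzkin (2008) and Berry and Haile (2018). They allow more general equations than ours, but use a continuous, exclusive instrument for every equation. With one instrument, Matzkin (2015) recovers derivatives of the equation from which it is excluded. Zoutman et al. (2018) recover two elasticities from one tax, because theory specifies how the tax enters. Here neither direct effect is known.

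Discrete valid instruments can identify models without feedback (Torgovitsky, 2015; D'Haultfœuille and Février, 2015; Gunsilius, 2023). From the first two papers we borrow the strategy of identifying a counterfactual map and then following its orbits. In their setting a scalar first stage supplies the map. With feedback it is a map of the plane, and identifying it is the main difficulty.

That step starts from two known observations. Failures of identification correspond to maps that preserve several laws at once (Xi and Bloem-Reddy, 2023). Invertible maps that transport several laws preserve their likelihood ratios (Wang and Zhang, 2022). Botvinick-Greenhouse and Yang (2026) recover a transport map from sufficiently many generic densities by means of embedding theorems. We have only one likelihood ratio, which cannot separate the points of a plane.

### 1.3 Our contributions

First, we show that the trait distributions in three genotype groups determine how one more allele would change both traits of every individual. This holds for additive allele effects and every positive, strictly log-concave error density, and competing models may have any error law. We give two alternative conditions that cover multimodal and heavy-tailed errors. None of these is a genericity assumption.

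Second, we deduce the exact identified set. Under a relevance condition, curvature of either effect, in the sense of Definition 1, identifies the whole of the *other* effect. If both effects are curved, both curves and both direct effects of the variant are identified. An explicit example shows that two genotypes can fail to identify the reverse of a curved effect.

Third, for contractive feedback we give a confidence set whose coverage does not depend on identification. In smooth finite-dimensional specifications, the argument that gives identification also gives the rank condition for root-$n$ inference, so this condition need not be assumed.

### 1.4 Organization

Section 2 states the model and Section 3 the identification results. Section 4 treats inference, and Section 5 discusses limitations. All proofs are in the supplementary material that follows. We write $|\cdot|$ for the Euclidean norm and $\operatorname{Lip}(h)$ for the Lipschitz constant of $h$.

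## 2 Model set-up

We observe independent copies of $(X,Y,Z)$, where $V=(X,Y)$ is a pair of traits and $Z$ is a scalar instrument. The model is

$$
\begin{aligned}
Y&=f(X)+\pi_YZ+R_Y,\\
X&=g(Y)+\pi_XZ+R_X,
\end{aligned}
\qquad R=(R_X,R_Y)\text{ independent of }Z. \tag{1}
$$

The curves $f$ and $g$ are the causal effects in the two directions, normalized by $f(0)=g(0)=0$. Unmeasured confounding is represented by dependence between $R_X$ and $R_Y$. Both entries of $\pi=(\pi_X,\pi_Y)$ may be nonzero. Throughout, the true $\pi$ is not the zero vector and $R$ has a positive continuous density $p$ on $\mathbb R^2$.

Model (1) has more general effects than that of Li, Duan and Li (2024), and a stronger independence assumption. Their covariance heterogeneity condition fails here in both directions. If further instruments are recorded, it suffices for identification that our assumptions hold within one stratum of them. Those instruments may be pleiotropic or heteroscedastic in any way.

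Define
$$T(x,y)=\big(x-g(y),\;y-f(x)\big),$$
so that (1) reads $T(V)=\pi Z+R$. We call $\theta=(f,g,\pi)$ *admissible* if $f$ and $g$ are continuous and $T$ is a bijection of $\mathbb R^2$. This says that the equilibrium exists and is unique. By invariance of domain, $T$ is then a homeomorphism.

Continuous curves are admissible whenever one of them is zero. They are also admissible when the feedback is *contractive*, meaning that both are Lipschitz and $\operatorname{Lip}(f)\operatorname{Lip}(g)<1$. We assume that the true $\theta$ is admissible.

Objects attached to a candidate $\tilde\theta$ carry a tilde. The identified set is
$$\Theta_I=\{\tilde\theta\text{ admissible}:\ \tilde T(V)-\tilde\pi Z\text{ is independent of }Z\}.$$
A feature is *identified* if it is constant on $\Theta_I$.

Heteroscedasticity-based methods are known to be sensitive to nonlinearity (Kolesár and Plagborg-Møller, 2024). In the case of PCH, curvature can be mistaken for feedback.

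**Example 1.** Let $X=\pi_XZ+R_X$ and $Y=aX+qX^2+R_Y$, with $q\pi_X\ne0$. Let $Z$ be symmetric on $\{-1,0,1\}$, and let $R$ be standard bivariate normal with correlation $\rho\neq-a/2$. The ratio of the least-squares coefficients of $Y$ and $X$ on $Z$ is $a$. The residual used by oracle PCH is therefore
$$\Lambda=Y-aX-E(Y-aX\mid Z)=2q\pi_XZR_X+q(R_X^2-1)+R_Y.$$
Its estimand for the reverse effect is
$$\frac{E(\Lambda XZ)}{E(\Lambda YZ)}=\frac{2q\pi_XE(Z^2)}{2q\pi_X(a+2\rho)E(Z^2)}=\frac1{a+2\rho}.$$
The true reverse effect is zero, and the discrepancy does not shrink with $q$. By Theorem 2 below, the same observed law identifies $g=0$.

## 3 Identification of causal effects and directions

### 3.1 Counterfactual identification

Let $P_z$ be the law of $V$ given $Z=z$, and put
$$S_t(v)=T^{-1}\{T(v)+t\pi\},\qquad S=S_1 .$$
An individual with traits $v=(x,y)$ would have traits $S(v)=(x',y')$ with one more allele. We call $S$ the *allele map*. It is characterized by
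$$x'-x=g(y')-g(y)+\pi_X,\qquad y'-y=f(x')-f(x)+\pi_Y. \tag{2}$$

Any one of the next three assumptions will suffice. Write $\ell(u)=\log p(u-\pi)-\log p(u)$.

**Assumption 1.** The support of $Z$ is $\{0,1,2\}$. For every $u$, the function $s\mapsto\log p(u+s\pi)$ is strictly concave and tends to $-\infty$ as $|s|\to\infty$.

This covers every positive, strictly log-concave density, including nonsingular normal errors with any degree of confounding.

**Assumption 1′.** The support of $Z$ is $\{0,1,2\}$, the density $p$ is twice continuously differentiable, and
$$\limsup_{s\to-\infty}\ell(s\pi)<\liminf_{s\to\infty}\ell(s\pi).$$
Admissible parameters, including the true one, are restricted to real-analytic curves with contractive feedback.

This tail condition concerns only one line. It holds for every finite mixture of nonsingular normal laws, and for a bounded confounding term plus independent normal noise. In both cases the two limits are $-\infty$ and $\infty$.

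**Assumption 1″.** The support of $Z$ contains an open interval. The set of $u$ for which $s\mapsto\log p(u+s\pi)$ is affine near $s=0$ has empty interior.

The interval may be arbitrarily short. Every positive real-analytic density qualifies: if $\log p$ is affine on a segment, it is affine on the whole line, whereas $p$ is integrable on almost every line parallel to $\pi$. Examples are Student errors, and an arbitrary confounding term plus independent normal noise.

**Theorem 1.** *Under Assumption 1 or 1′, the allele map is identified, and*
$$\Theta_I=\{\tilde\theta\text{ admissible}:\tilde S=S\}.$$
*Under Assumption 1″, $\Theta_I$ consists of the admissible $\tilde\theta$ with $\tilde S_t=S_t$ for all $t$.*

The idea under Assumption 1 is as follows. The same map carries $P_0$ to $P_1$ and $P_1$ to $P_2$. It must therefore carry each level curve of $dP_1/dP_0$ to the level curve of $dP_2/dP_1$ with the same value. Along these curves it preserves both order and probability, so it must match quantiles. The likelihood ratio supplies one coordinate, and the ordering along a curve supplies the other.

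Under Assumptions 1 and 1″, the proof uses only that $T$ and $\tilde T$ are homeomorphisms. The allele map is thus also identified in the nonseparable model $T(V)=\pi Z+R$ with an arbitrary homeomorphism $T$.

### 3.2 Bi-directional causal effect identification

Put $\Delta_f=\tilde f-f$ and $\Delta_g=\tilde g-g$. By (2), the equality $\tilde S=S$ holds exactly when, for all $(x,y)$,
$$\Delta_g(y')-\Delta_g(y)=\pi_X-\tilde\pi_X,\qquad \Delta_f(x')-\Delta_f(x)=\pi_Y-\tilde\pi_Y. \tag{3}$$
Theorem 1 has thus reduced identification to two separate linear equations.

**Definition 1.** A function $h$ is *curved* if $h(\cdot+s)-h(\cdot)$ is nonconstant for every $s\ne0$. The instrument is *relevant for $X$* if there is no $y$ such that
$$g(y+k\pi_Y)-g(y)+k\pi_X=0\quad\text{for all integers }k. \tag{4}$$
Relevance for $Y$ is defined by exchanging the roles of the traits.

A function fails to be curved exactly when it is linear plus periodic. Every nonlinear function that is convex or concave on some half-line is therefore curved. This includes nonlinear polynomials, continuous threshold effects, logistic curves and nonlinear splines with finitely many knots.

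Relevance excludes exact cancellation between the direct and indirect paths. For $g(y)=by$ it is the usual condition $\pi_X+b\pi_Y\ne0$. It is automatic if $\pi_Y=0$, or if $g$ is strictly convex or strictly concave.

**Theorem 2.** *Suppose that Assumption 1, 1′ or 1″ holds.*

*(i) If $f$ is curved and $Z$ is relevant for $X$, then $g$ and $\pi_X$ are identified.*

*(ii) If $f$ is linear, then $g$ is not identified.*

*Both statements also hold with the traits exchanged. In particular, if both functions are curved and $Z$ is relevant for both traits, then $f$, $g$, $\pi$ and $p$ are identified.*

For an instrument that is relevant for both traits, the identified curves are as follows.

| | $g$ linear | $g$ curved |
|---|---|---|
| **$f$ linear** | neither | $f$ only |
| **$f$ curved** | $g$ only | both |

The linear model occupies the one cell in which the instrument identifies neither effect.

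To see why $f$ governs the identification of $g$, consider individuals who share a value of $Y$ but differ in $X$. If $f$ is curved, one more allele sends them to different values of $Y$. The direct effect $\pi_X$ is the same for all of them. Differences between their changes in $X$ must therefore come from $g$.

**Example 2.** Let $f(x)=a\log\{(1+e^x)/2\}$ and $g(y)=b\log\{(1+e^y)/2\}$ with $0<|ab|<1$, and let $R$ be nonsingular normal. For every $\pi\ne0$, the three genotype groups determine both curves among all admissible continuous pairs.

If the variant is known to be valid for one direction, only the effect in that direction needs to be curved. This answers the question of Section 1.1.

**Corollary 1.** *Suppose that Assumption 1, 1′ or 1″ holds, that $\pi_Y=0$ is known, and that $f$ is curved. Then $g$ and $\pi_X$ are identified. Also, $f$ is identified within any class of curves whose pairwise differences have a finite or infinite limit at $+\infty$.*

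The class of all continuous piecewise polynomials with finitely many pieces is one example.

### 3.3 Uni-directional effects and causal direction identification

When $g$ is linear, and in particular when there is no feedback, the remaining ambiguity in $f$ is explicit.

**Theorem 3.** *Let $f$ be curved, $g(y)=by$ and $\kappa=\pi_X+b\pi_Y\ne0$. Put $\phi(x)=x-bf(x)$. Under Assumption 1 or 1′, $\Theta_I$ consists of the admissible parameters of the form*
$$\tilde g=g,\qquad\tilde\pi_X=\pi_X,\qquad\tilde f=f+\delta\phi+q\circ\phi,\qquad\tilde\pi_Y=\pi_Y-\delta\kappa,$$
*where $\delta\in\mathbb R$ and $q$ is continuous and $\kappa$-periodic with $q(0)=0$. Under Assumption 1″ the same holds with $q=0$.*

Apart from the periodic term, only the number $\delta$ is missing, and an exclusion restriction supplies it. The direction does not depend on this number. Following Li, Duan and Li (2024), let $\mathcal H$ equal $2$, $1$, $-1$ or $0$ according as both curves, only $f$, only $g$ or neither are nonzero.

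**Corollary 2.** *Under Assumption 1, 1′ or 1″, $\mathcal H$ is identified if $f$ is curved and $Z$ is relevant for $X$, or if $g$ is curved and $Z$ is relevant for $Y$.*

### 3.4 The number of genotypes

The third genotype cannot be dropped from Theorem 1 or Theorem 2(i).

**Theorem 4.** *There are two models of the form (1) that satisfy the density condition of Assumption 1 and have the same $P_0$ and $P_1$. In the first, $f$ is curved, $g=0$ and $\pi_Y=0$. In the second, $g$ is curved, $f=0$ and $\pi_X=0$.*

## 4 Proposed method

### 4.1 Causal inference method

Let $Z$ take the values $0,1,2$. We choose the parameter that makes the residual distributions in the genotype groups most alike. This is minimum distance from independence (Manski, 1983; Brown and Wegkamp, 2002; Saengkyongam et al., 2022), with the kernel distance of Gretton et al. (2012). The criterion is standard, and Section 3 is what justifies its use with one invalid instrument.

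Fix $K>1$. Let $\Theta_K$ consist of the parameters for which $\operatorname{Lip}(\tilde f)$, $\operatorname{Lip}(\tilde g)$ and $|\tilde\pi|$ are at most $K$ and $\operatorname{Lip}(\tilde f)\operatorname{Lip}(\tilde g)\le1-1/K$. By the Arzelà–Ascoli theorem, it is compact for the metric
$$d(\theta,\tilde\theta)=\sup_x\frac{|f(x)-\tilde f(x)|+|g(x)-\tilde g(x)|}{1+x^2}+|\pi-\tilde\pi|.$$
The working model $\Theta$ is any closed subset of $\Theta_K$.

Let $n_z$ be the size of genotype group $z$, and let $\nu$ be the standard normal law on $\mathbb R^2$. Define
$$\hat\varphi_z(\tilde\theta;\omega)=\frac1{n_z}\sum_{j:Z_j=z}\exp\big[\mathrm i\,\omega^{\mathsf T}\{\tilde T(V_j)-\tilde\pi z\}\big],\qquad \hat m(\tilde\theta)=(\hat\varphi_1-\hat\varphi_0,\ \hat\varphi_2-\hat\varphi_1).$$
Norms are taken in $L^2(\nu)$ or its square, so $\|\hat m\|^2$ is a finite sum of Gaussian kernels.

**Algorithm 1.**

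1. Compute a minimizer $\hat\theta$ of $\|\hat m\|$ over $\Theta$.
2. Put $\epsilon_z=\{1+\sqrt{2\log(3/\alpha)}\}/\sqrt{n_z}$ and
$$\hat C(\alpha)=\{\tilde\theta\in\Theta:\|\hat m(\tilde\theta)\|\le\epsilon_0+2\epsilon_1+\epsilon_2\}.$$
If a group is empty, put $\hat C(\alpha)=\Theta$.
3. Report $X\to Y$ if no member of $\hat C(\alpha)$ has $\tilde f=0$, and $Y\to X$ if none has $\tilde g=0$. Let $\hat{\mathcal H}(\alpha)$ be the resulting direction.

### 4.2 Theoretical guarantees

**Theorem 5 (Coverage and consistency).** *Suppose that (1) holds with $\theta\in\Theta$.*

*(i) For every $n$, $\operatorname{pr}\{\theta\in\hat C(\alpha)\}\ge1-\alpha$. The probability of reporting an absent effect is therefore at most $\alpha$.*

*(ii) Under Assumption 1, the largest distance from a point of $\hat C(1/n)\cup\{\hat\theta\}$ to $\Theta_I\cap\Theta$ tends to zero in probability. If the curvature and relevance condition of Corollary 2 also holds, then $\operatorname{pr}\{\hat{\mathcal H}(1/n)=\mathcal H\}\to1$.*

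For Wald intervals, let $\mathcal F$ and $\mathcal G$ be finite-dimensional spaces of continuously differentiable functions that vanish at zero and have bounded derivatives. Natural cubic splines are an example.

**Theorem 6 (Inference).** *Suppose that Assumption 1 holds and $E|R|^2<\infty$. Let $\Theta=\Theta_K\cap\mathcal E$, with $\theta$ in its interior relative to $\mathcal E$, in one of two settings:*

*(a) $\mathcal E=\mathcal F\times\mathcal G\times\mathbb R^2$, both $f$ and $g$ are curved, and $Z$ is relevant for both traits;*

*(b) $\mathcal E=\mathcal F\times\mathcal G\times(\mathbb R\times\{0\})$, $f$ is curved, and each member of $\mathcal F$ has a finite or infinite limit at $+\infty$.*

*Then $\sqrt n(\hat\theta-\theta)$ converges to a centered normal law with the nonsingular covariance (S3). The plug-in covariance estimator is consistent.*

Setting (b) allows any $g\in\mathcal G$ subject to the interior condition, including a linear effect or no effect. It gives intervals for both directions from one variant that is valid for $X\to Y$.

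## 5 Discussion

In the linear model, the reverse effect has to come from an additional source such as covariance heterogeneity. Under our assumptions, curvature of the forward effect is such a source. Curvature in both directions also removes the need for a valid instrument.

These conclusions rest on additive allele effects, additive errors and full independence between the variant and the errors. They do not cover dominance, or a variant that changes the structural error variances. They also concern identification and large-sample inference, and we report no simulations or data analysis. Single variants often have small effects, and Theorem 2(ii) shows that identification is lost at linearity. The confidence set keeps its coverage in these situations but may be wide.

Two questions remain open. We do not know whether Theorem 2(i) holds with three genotypes for every positive error density. Our argument is also special to two traits. With three traits and standard normal errors, rotations about $\pi$ preserve the law of $R+z\pi$ for every $z$, so an extension would have to use the form of the equations at an earlier stage.

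## Supplementary material

### S1 Proof of Theorem 1

Let $\mu_z$ be the law of $R+z\pi$, and let $w$ be a linear functional on $\mathbb R^2$ with kernel $\mathbb R\pi$. We use two facts about a homeomorphism $\Psi$ of the plane that preserves $\mu_0$.

First, by Poincaré's recurrence theorem, $\mu_0$-almost every $u$ is *recurrent*: $\Psi^{k_j}(u)\to u$ along some sequence $k_j\to\infty$. Since $p>0$, recurrent points are dense.

Second, suppose that $\Psi$ also preserves $\mu_z$, and put $L_z(u)=p(u-z\pi)/p(u)$. For every Borel set $A$,
$$\int_AL_z\,d\mu_0=\mu_z(\Psi A)=\int_{\Psi A}L_z\,d\mu_0=\int_AL_z\circ\Psi\,d\mu_0 .$$
By continuity,
$$L_z\circ\Psi=L_z\quad\text{everywhere.} \tag{S1}$$

**Lemma S1.** *Under Assumption 1, an orientation-preserving homeomorphism $\Psi$ of $\mathbb R^2$ that preserves $\mu_0$ and $\mu_1$ is the identity.*

*Proof.* On each line parallel to $\pi$, strict concavity makes $\ell$ strictly increasing. It takes both signs there, because $\log p$ tends to $-\infty$ at both ends. Hence $(\ell,w)$ is a continuous injection, and so a homeomorphism onto an open set $O$. For each $a\in\mathbb R$, the section $\{c:(c,a)\in O\}$ is an interval containing zero.

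By (S1), in these coordinates $\Psi$ has the form
$$(c,a)\mapsto(c,\psi(c,a)).$$
The function $\psi(0,\cdot)$ is a continuous injection on $\mathbb R$, so it is strictly monotone. Take $(c,a_1)$ and $(c,a_2)$ in $O$ with $a_1<a_2$. The difference $\psi(c',a_2)-\psi(c',a_1)$ is defined, continuous and nonzero for all $c'$ between $0$ and $c$. Thus the functions $\psi(c,\cdot)$ are either all strictly increasing on their domains or all strictly decreasing.

In the second case, the maps $(c,a)\mapsto(c,(1-t)\psi(c,a)-ta)$, $0\le t\le1$, are injective and join $\Psi$ to a reflection. Then $\Psi$ would reverse orientation. So all the functions are increasing.

It follows that the sequence $w(\Psi^ku)$, $k\ge0$, is monotone for every $u$. If $u$ is recurrent, this sequence must be constant. Then $u$ and $\Psi u$ have the same coordinates $(\ell,w)$, so $\Psi u=u$. Recurrent points are dense, and the lemma follows. ∎

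**Lemma S2.** *Let $p$ satisfy Assumption 1′. Let $\Psi$ be a real-analytic diffeomorphism of $\mathbb R^2$ with positive Jacobian and $\sup_u|\Psi u-u|<\infty$. If $\Psi$ preserves $\mu_0$ and $\mu_1$, it is the identity.*

*Proof. Step 1: noncompact level curves.* Choose $c_1<c_2$ and $s_0$ such that $\ell(s\pi)<c_1$ for $s\le-s_0$ and $\ell(s\pi)>c_2$ for $s\ge s_0$. By Sard's theorem, almost every $c\in(c_1,c_2)$ is a regular value both of $\ell$ and of $s\mapsto\ell(s\pi)$.

For such $c$, the set $\{\ell=c\}$ is a one-dimensional manifold. It meets the line $\mathbb R\pi$ transversally in a finite, odd number of points. Each compact component is a closed curve and contributes an even number of them. Hence some component $\Gamma_c$ is noncompact, and so is homeomorphic to $\mathbb R$.

*Step 2: some power of $\Psi$ is the identity.* On a regular level set, let $\sigma_c$ be the measure with density $p/|\nabla\ell|$ with respect to arc length. By the coarea formula, $\sigma_c$ is finite for almost every $c$.

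We have $\ell\circ\Psi=\ell$ and $p(\Psi u)\det D\Psi(u)=p(u)$. The first identity shows that $\Psi$ stretches the direction normal to a level curve by the factor $|\nabla\ell(u)|/|\nabla\ell(\Psi u)|$. The second then shows that it stretches arc length by
$$\frac{p(u)/|\nabla\ell(u)|}{p(\Psi u)/|\nabla\ell(\Psi u)|}.$$
Thus $\Psi$ preserves $\sigma_c$.

The components $\Psi^j\Gamma_c$ all have the same positive mass. When $\sigma_c$ is finite, it follows that $\Psi^j\Gamma_c=\Gamma_c$ for some $j\ge1$. Then $\Psi^{2j}$ is an increasing homeomorphism of $\Gamma_c$ that preserves a finite measure of full support. It preserves the strictly increasing distribution function of that measure, so it fixes $\Gamma_c$ pointwise.

The Borel set of periodic points therefore has positive $\sigma_c$-measure for almost every $c\in(c_1,c_2)$. By the coarea formula it has positive area. So for some $k\ge1$, the analytic map $\Psi^k-\mathrm{id}$ vanishes on a set of positive area, and hence everywhere.

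*Step 3: the period is one.* This is a special case of Newman's (1931) theorem, and we give the short degree argument. Let $k$ be minimal with $\Psi^k=\mathrm{id}$, and put $M=k^{-1}\sum_{j=0}^{k-1}\Psi^j$. The smooth map $M$ stays within a bounded distance of the identity, so it is proper and has degree one. Also $M\circ\Psi=M$.

The set $F$ of points of period less than $k$ is null by analyticity, so $M(F)$ is null. Choose a regular value of $M$ outside $M(F)$. Its preimage is a finite union of orbits of size $k$. The sign of $\det DM$ is constant on each orbit, because $DM(\Psi u)D\Psi(u)=DM(u)$ and $\det D\Psi>0$. Hence $k$ divides the degree, and $k=1$. ∎

**Lemma S3.** *Let $p$ satisfy Assumption 1″ and let $\epsilon>0$. Let $\Psi_t$, $|t|\le\epsilon$, be homeomorphisms of $\mathbb R^2$, jointly continuous in $(t,u)$, with $\Psi_0=\mathrm{id}$. If each preserves $\mu_z$ for all $|z|\le\epsilon$, then each is the identity.*

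*Proof.* Associate with $u$ the function
$$\lambda_u(s)=\log p(u+s\pi)-\log p(u),\qquad|s|\le\epsilon.$$
By (S1), $\lambda_{\Psi_tu}=\lambda_u$. The set $U$ of points at which $\lambda_u$ is not linear is open, and it is dense by assumption. Fix $u_0\in U$, and put $\lambda=\lambda_{u_0}$ and $\Gamma=\{u:\lambda_u=\lambda\}$.

Suppose that $u$ and $u+\delta\pi$ both lie in $\Gamma$, with $0<\delta<\epsilon$. Then $\lambda(s+\delta)=\lambda(s)+\lambda(\delta)$ whenever both sides are defined, so $\lambda$ is linear on the grid $\delta\mathbb Z\cap[-\epsilon,\epsilon]$. If this occurred for arbitrarily small $\delta$, continuity would make $\lambda$ linear. Hence $w$ is locally injective on $\Gamma$.

Let $\Gamma_0$ be the path component of $u_0$ in $\Gamma$. Any two distinct points of $\Gamma_0$ are joined by an injective path in $\Gamma_0$. Along this path $w$ is continuous and locally injective, and hence strictly monotone. So $w$ is injective on $\Gamma_0$.

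For $u\in\Gamma_0$, the path $t\mapsto\Psi_tu$ lies in $\Gamma$, and therefore in $\Gamma_0$. For distinct $u,u'\in\Gamma_0$, the difference $w(\Psi_tu)-w(\Psi_tu')$ never vanishes, so it keeps the sign it has at $t=0$. Thus $\Psi_t$ preserves the order that $w$ induces on $\Gamma_0$, and $w(\Psi_t^ku_0)$ is monotone in $k$. If $u_0$ is recurrent for $\Psi_t$, this sequence is constant and $\Psi_tu_0=u_0$. For each $t$, such points are dense. ∎

*Proof of Theorem 1.* Let $\tilde\theta\in\Theta_I$ and define
$$\Psi_t=T\circ\tilde S_{-t}\circ S_t\circ T^{-1}.$$
This is a continuous family of homeomorphisms with $\Psi_0=\mathrm{id}$, so each one preserves orientation.

With three genotypes, both $S$ and $\tilde S$ carry $P_z$ to $P_{z+1}$ for $z=0,1$. Since $T$ carries $P_z$ to $\mu_z$, the map $\Psi_1$ preserves $\mu_0$ and $\mu_1$. Under Assumption 1, Lemma S1 gives $\tilde S=S$.

Under Assumption 1′, $DT$ is bounded and $\det DT=1-f'g'$ is bounded away from zero. Hence $T$ and $T^{-1}$ are analytic and Lipschitz, and the same holds for $\tilde T$. It follows that $S$, $\tilde S^{-1}$ and $\Psi_1$ move points by a bounded distance. Lemma S2 gives $\tilde S=S$.

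Under Assumption 1″, shift $Z$ so that its support contains $[-2\epsilon,2\epsilon]$. Take $P_z$ to be the law of $T^{-1}(R+z\pi)$. The law of $\tilde T(V)-z\tilde\pi$ under $P_z$ is weakly continuous in $z$. It is the same for almost every $z$ under the law of $Z$, and hence for every $z$ in the support. So $\Psi_t$ preserves $\mu_z$ for $|t|,|z|\le\epsilon$. Lemma S3 gives $\tilde S_t=S_t$ for small $t$, and the group property extends this to all $t$.

Conversely, suppose that $\tilde S_z=S_z$ for every $z$ in the support of $Z$. With three genotypes this follows from $\tilde S=S$. Since $V=S_Z(T^{-1}R)$, we obtain $\tilde T(V)-\tilde\pi Z=\tilde T(T^{-1}R)$, which is independent of $Z$. ∎

### S2 Proofs of Theorems 2 and 3 and the corollaries

**Lemma S4.** *Let $\Delta$ be continuous, and write $S(x,y)=(x',y')$.*

*(a) Suppose that $f$ is curved and $Z$ is relevant for $X$. If $\Delta(y')-\Delta(y)=c$ for all $(x,y)$, then $\Delta$ is constant and $c=0$.*

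*(b) Suppose that $\pi_Y=0$. If $\Delta(x')=\Delta(x)$ for all $(x,y)$, and $\Delta$ has a finite or infinite limit at $+\infty$, then $\Delta$ is constant.*

*Proof.* (a) Suppose that $\Delta$ is not constant. Then the set $N$ of points at which it is not locally constant is nonempty. The function $D(x,y)=\Delta(y)$ satisfies $D\circ S=D+c$, and it fails to be locally constant exactly on $\mathbb R\times N$. Since $S$ is a homeomorphism, it maps $\mathbb R\times N$ onto itself.

Fix $y\in N$. As $x$ varies, $y'$ ranges over an interval contained in $N$, on which $\Delta$ equals $\Delta(y)+c$. An interior point of this interval could not belong to $N$. So $y'$ does not depend on $x$.

By the first equation of (2), neither does $s=x'-x$. By the second,
$$f(x+s)-f(x)=y'-y-\pi_Y\quad\text{for all }x.$$
Since $f$ is curved, $s=0$ and $y'=y+\pi_Y$.

Thus $S(x,y)=(x,y+\pi_Y)$ on $\mathbb R\times N$, a set that $S$ maps onto itself. Hence $S^k(x,y)=(x,y+k\pi_Y)$ there for every integer $k$. The first coordinate of the identity $T(S^kv)=T(v)+k\pi$ is now (4), which contradicts relevance.

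(b) The orbit $(x_k,y_k)=S^k(x,y)$ stays on a curve $y=f(x)+r$. Along this curve, the first coordinate of $T$ is a homeomorphism of $x\in\mathbb R$ onto $\mathbb R$. It changes by $\pi_X\ne0$ at each step. So $x_k\to+\infty$ either as $k\to\infty$ or as $k\to-\infty$. Since $\Delta(x)=\Delta(x_k)$ for all $k$, every value of $\Delta$ equals its limit at $+\infty$. ∎

*Proof of Theorem 2.* Part (i) follows from Theorem 1, the first equation of (3), Lemma S4(a) and $\Delta_g(0)=0$.

For (ii), let $f(x)=ax$ and take a small $\delta\ne0$. Adding $\delta$ times the equation for $Y$ to the equation for $X$ gives
$$X=\frac{g(Y)-\delta Y}{1-\delta a}+\frac{\pi_X+\delta\pi_Y}{1-\delta a}Z+\frac{R_X+\delta R_Y}{1-\delta a}.$$
Together with the unchanged equation for $Y$, this defines a parameter for which $\tilde T$ is an invertible linear transformation of $T$. It is admissible and its errors are independent of $Z$. For small $\delta$, analyticity and contractivity are retained.

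Equality $\tilde g=g$ would require $ag(y)=y$ for all $y$. The second coordinate of $T$ would then be $-a$ times the first, contradicting bijectivity. So $g$ is not identified.

The remaining statements follow by symmetry and from $R=T(V)-\pi Z$. ∎

*Proof of Corollary 1.* Relevance for $X$ holds because $\pi_Y=0$ and $\pi_X\ne0$. Apply Theorem 2(i). Then apply Lemma S4(b) to the second equation of (3), with $\tilde\pi_Y=0$. ∎

*Proof of Theorem 3.* Theorem 2(i) gives $\tilde g=g$ and $\tilde\pi_X=\pi_X$. The map $(x,y)\mapsto(\phi(x),y-f(x))$ is an invertible linear transformation of $T$, so $\phi$ is a homeomorphism of $\mathbb R$. By (2), $\phi(x')=\phi(x)+\kappa$.

With $h=\Delta_f\circ\phi^{-1}$, the second equation of (3) becomes
$$h(s+\kappa)-h(s)=\pi_Y-\tilde\pi_Y\quad\text{for all }s.$$
Its solutions are $h(s)=\delta s+q(s)$, where $\delta\kappa=\pi_Y-\tilde\pi_Y$ and $q$ is $\kappa$-periodic. Under Assumption 1″, the equation is instead $h(s+t\kappa)-h(s)=t(\pi_Y-\tilde\pi_Y)$ for all $s$ and $t$, which forces $q=0$. Theorem 1 gives the converse in both cases. ∎

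*Proof of Corollary 2.* By symmetry, assume the first condition. Then $g$ is identified, and it remains to exclude $\tilde f=0$. In that case $\tilde S=S$ gives $y'=y+\tilde\pi_Y$ everywhere. The nonconstant function $\Delta(y)=y$ then contradicts Lemma S4(a). ∎

### S3 Proof of Theorem 4

The construction uses the two symmetries of a biquadratic curve, as in the integrable maps of Quispel et al. (1988). For small $\tau>0$, put
$$H_{\pm}(x,y)=\cosh x\cosh y\pm\tau\sinh x\sinh y,\qquad A(x)=2\operatorname{artanh}(\tau\tanh x),$$
and let $A_0=\lim_{x\to-\infty}A(x)$. The addition formula for $\cosh$ gives
$$H_\pm(x,y)=(\cosh^2x-\tau^2\sinh^2x)^{1/2}\cosh\{y\pm A(x)/2\}.$$
By symmetry in $x$ and $y$,
$$H_-\big(x,\,y+A(x)\big)=H_+(x,y)=H_-\big(x+A(y),\,y\big). \tag{S2}$$

For $m=1,3$, define
$$h_m(x)=\sum_{k\ge1}\{A(x-km)-A(-km)\}.$$
For $\tau\le1/2$ we have $|A'(x)|+|A''(x)|\le C\tau e^{-2|x|}$ with an absolute constant $C$. So the series converges, and $h_m'$ and $h_m''$ are $O(\tau)$ uniformly. Telescoping gives $h_m(x+m)-h_m(x)=A(x)-A_0$. The derivative $h_m'$ is positive and tends to zero at $-\infty$, so it is not periodic. Hence $h_m$ plus any linear function is curved.

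Consider the two parameters
$$
\begin{aligned}
\text{I:}\quad&f(x)=h_1(x)+(3+A_0)x,&&g=0,&&\pi=(1,0);\\
\text{II:}\quad&f=0,&&g(y)=h_3(y)+(1+A_0)y/3,&&\pi=(0,3).
\end{aligned}
$$
Their allele maps are
$$S^{\rm I}(x,y)=(x+1,\ y+A(x)+3),\qquad S^{\rm II}(x,y)=(x+A(y)+1,\ y+3).$$
Let $P_0$ have density proportional to $e^{-H_+}$. In each model, take the error law to be the image of $P_0$ under $T$. Both allele maps preserve area. By (S2), both carry $P_0$ to the law with density proportional to $\exp\{-H_-(x-1,y-3)\}$. So the models share $P_0$ and $P_1$.

It remains to check the density condition. In each model $T$ preserves area, so
$$\log p\{T(v)+s\pi\}=\text{const}-H_+(S_sv).$$
In each model, the path $s\mapsto S_sv$ has velocity $(1,3)+O(\tau)$ and acceleration $O(\tau)$, uniformly in $v$ and $s$. Moreover,
$$H_+=\tfrac{1+\tau}2\cosh(x+y)+\tfrac{1-\tau}2\cosh(x-y).$$
Thus $\partial_x^2H_+=\partial_y^2H_+=H_+$, while the first and mixed derivatives are at most $H_+$ in absolute value. Therefore
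$$\frac{d^2}{ds^2}H_+(S_sv)\ge\{1+9-6-O(\tau)\}\,H_+(S_sv)\ge1$$
for small $\tau$, since $H_+\ge1$. This gives strict concavity and divergence at both ends. ∎

### S4 Proofs of Theorems 5 and 6

Let $\varphi_z$ and $m$ be the population versions of $\hat\varphi_z$ and $\hat m$. For $r\in\mathbb R^2$, write $e_r(\omega)=e^{\mathrm i\omega^{\mathsf T}r}$. Then $\|e_r\|=1$ and $\|e_r-e_{r'}\|\le\min(2,|r-r'|)$.

*Proof of Theorem 5.* (i) Condition on the genotypes. The quantity $\|\hat\varphi_z(\theta)-\varphi_z(\theta)\|$ has expectation at most $n_z^{-1/2}$. Changing one observation changes it by at most $2/n_z$. By McDiarmid's inequality, it exceeds $\epsilon_z$ with probability at most $\alpha/3$. The three functions $\varphi_z(\theta)$ coincide, so the triangle inequality proves the claim.

(ii) Two parameters at distance at most $\eta$ give residuals that differ by at most $\eta(4+|V|^2)$. The expectation of $\min\{2,\eta(4+|V|^2)\}$ tends to zero with $\eta$. Hence $m$ is continuous. The law of large numbers, applied to this bound and on a finite $\eta$-net, also gives $\sup_\Theta\|\hat m-m\|\to0$ in probability.

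Characteristic functions determine laws, so the zero set of $m$ in $\Theta$ is $\Theta_I\cap\Theta$. By compactness, $\|m\|$ is bounded away from zero outside any neighborhood of this set. The threshold defining $\hat C(1/n)$ tends to zero in probability, and so does $\|\hat m(\hat\theta)\|\le\|\hat m(\theta)\|$. This proves the first statement.

By (i), an absent effect is reported with probability at most $1/n$. If an effect is present, Corollary 2 shows that the compact set of parameters lacking it is disjoint from $\Theta_I$. That set therefore misses $\hat C(1/n)$ with probability tending to one. ∎

*Proof of Theorem 6.* Theorem 2, Corollary 1 and Theorem 5 give consistency. Fix coordinates on $\mathcal E$.

*Step 1: the derivative of $m$ is injective.* Adding $\delta=(\delta_f,\delta_g,\delta_X,\delta_Y)\in\mathcal E$ to the parameter changes the residual by $-B\delta$, where
$$B\delta=\big(\delta_g(Y)+\delta_XZ,\ \delta_f(X)+\delta_YZ\big).$$
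The basis functions and $T^{-1}$ are Lipschitz, so $E|B|^2<\infty$. Hence $m$ is differentiable at $\theta$, with derivative $G=(G_0,G_1)$ given by
$$(G_z\delta)(\omega)=-\mathrm i\,E\big\{\omega^{\mathsf T}W(R+z\pi)\,e^{\mathrm i\omega^{\mathsf T}R}\big\}.$$
Here, for $(x,y)=T^{-1}(u)$,
$$W(u)=\big(\delta_g(y')-\delta_g(y)+\delta_X,\ \ \delta_f(x')-\delta_f(x)+\delta_Y\big).$$
The vector field $W$ is continuously differentiable. It is bounded, because $S$ moves points by a bounded distance. It therefore has a global flow $\Phi_t$ of orientation-preserving diffeomorphisms.

Suppose that $G\delta=0$. By uniqueness of Fourier transforms, $\operatorname{div}(W\mu_z)=0$ in the sense of distributions for $z=0,1$. For every compactly supported, continuously differentiable $\chi$,
$$\frac d{dt}\int\chi\circ\Phi_t\,d\mu_z=\int W\cdot\nabla(\chi\circ\Phi_t)\,d\mu_z=0.$$
So $\Phi_t$ preserves $\mu_0$ and $\mu_1$. Lemma S1 gives $\Phi_t=\mathrm{id}$, and hence $W=0$.

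Lemma S4(a) now gives $\delta_g=0$ and $\delta_X=0$. In setting (a), its symmetric version gives $\delta_f=0$ and $\delta_Y=0$. In setting (b), $\delta_Y=0$ by definition, and Lemma S4(b) gives $\delta_f=0$. Thus $J=\operatorname{Re}(G^*G)$ is positive definite.

*Step 2: the limit law.* The derivative $\hat G$ of $\hat m$ is Lipschitz in the parameter. Its Lipschitz constant is bounded by a multiple of the sum of the group averages of $|B|^2$, and so is $O_p(1)$. Also $\hat G(\theta)\to G$ in probability and $\|\hat m(\theta)\|=O_p(n^{-1/2})$.

With probability tending to one, $\hat\theta$ is interior and satisfies $\operatorname{Re}\{\hat G(\hat\theta)^*\hat m(\hat\theta)\}=0$. Expanding $\hat m(\hat\theta)$ about $\theta$ gives
$$\sqrt n(\hat\theta-\theta)=-J^{-1}\sqrt n\sum_{z=0}^2\frac1{n_z}\sum_{j:Z_j=z}\xi_z(R_j)+o_p(1),$$
where
$$\xi_z(r)=\operatorname{Re}(Q_z^*e_r),\qquad Q_0=-G_0,\quad Q_1=G_0-G_1,\quad Q_2=G_1 .$$
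The functions $\xi_z$ are bounded and sum to zero, so their means cancel. The central limit theorem within each group gives a centered normal limit with covariance
$$J^{-1}\Omega J^{-1},\qquad\Omega=\sum_{z=0}^2\frac{\operatorname{Cov}\{\xi_z(R)\}}{\operatorname{pr}(Z=z)}. \tag{S3}$$

Suppose that $\delta^{\mathsf T}\Omega\delta=0$. Since $p>0$, each continuous function $\delta^{\mathsf T}\xi_z$ is constant. We have $(Q_z\delta)(-\omega)=\overline{(Q_z\delta)(\omega)}$, so $\delta^{\mathsf T}\xi_z$ is the Fourier transform of $\overline{Q_z\delta}\,d\nu$. By the Riemann–Lebesgue lemma the constant is zero. Hence $Q_z\delta=0$ for each $z$, and Step 1 gives $\delta=0$. So (S3) is nonsingular.

Finally, $\hat G(\hat\theta)\to G$ in probability, and the fitted residuals differ from $R_j$ by at most $|B_j|\,|\hat\theta-\theta|$. Since $r\mapsto e_r$ is bounded and Lipschitz, the plug-in version of (S3) is consistent. ∎

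## References

Berry, S. T. and Haile, P. A. (2018). Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica*, 86, 289–315.

Botvinick-Greenhouse, J. and Yang, Y. (2026). On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671.

Brown, B. W. (1983). The identification problem in systems nonlinear in the variables. *Econometrica*, 51, 175–196.

Brown, D. J. and Wegkamp, M. H. (2002). Weighted minimum mean-square distance from independence estimation. *Econometrica*, 70, 2035–2051.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83, 1199–1210.

Fisher, F. M. (1966). *The Identification Problem in Econometrics*. McGraw-Hill.

Gao, W. Y. and Wang, R. (2023). IV regressions without exclusion restrictions. arXiv:2304.00626.

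Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, 13, 723–773.

Gunsilius, F. F. (2023). A condition for the identification of multivariate models with binary instruments. *Journal of Econometrics*, 235, 220–238.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *Journal of the Royal Statistical Society, Series B*, 80, 793–815.

Kolesár, M. and Plagborg-Møller, M. (2024). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, 30, 67–80.

Li, W., Duan, R. and Li, S. (2024). Discovery and inference of possibly bi-directional causal relationships with invalid instrumental variables. arXiv:2407.11646.

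Manski, C. F. (1983). Closest empirical distribution estimation. *Econometrica*, 51, 305–319.

Matzkin, R. L. (2008). Identification in nonparametric simultaneous equations models. *Econometrica*, 76, 945–978.

Matzkin, R. L. (2015). Estimation of nonparametric models with simultaneity. *Econometrica*, 83, 1–66.

Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.

Mooij, J. M., Janzing, D., Heskes, T. and Schölkopf, B. (2011). On causal discovery with cyclic additive noise models. *Advances in Neural Information Processing Systems*, 24.

Newman, M. H. A. (1931). A theorem on periodic transformations of spaces. *Quarterly Journal of Mathematics*, 2, 1–8.

Quispel, G. R. W., Roberts, J. A. G. and Thompson, C. J. (1988). Integrable mappings and soliton equations. *Physics Letters A*, 126, 419–421.

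Saengkyongam, S., Henckel, L., Pfister, N. and Peters, J. (2022). Exploiting independent instruments: identification and distribution generalization. *International Conference on Machine Learning*.

Tchetgen Tchetgen, E., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statistical Science*, 36, 443–464.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica*, 83, 1185–1197.

Wang, R. and Zhang, Z. (2022). Simultaneous optimal transport. arXiv:2201.03483.

Xi, Q. and Bloem-Reddy, B. (2023). Indeterminacy in generative models: characterization and strong identifiability. *International Conference on Artificial Intelligence and Statistics*.

Xie, F., Yao, Z., Xie, L., Zeng, Y. and Geng, Z. (2024). Identification and estimation of the bi-directional MR with some invalid instruments. *Advances in Neural Information Processing Systems*, 37.

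Zou, J., Li, W. and Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

Zoutman, F. T., Gavrilova, E. and Hopland, A. O. (2018). Estimating both supply and demand elasticities using variation in a single tax rate. *Econometrica*, 86, 763–771.
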